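# Certified Unlearning for Optimizers with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy fine-tuning on retained data certifies unlearning for arbitrary losses, but its analysis covers only SGD and stops at a noise floor that grows with the strictness of the certificate. Practical optimizers carry a state that receives no noise. We ask how much noise it takes to make such an optimizer forget. For every optimizer whose update is a Lipschitz function of bounded moving averages with memory length $N$, we determine the critical noise level exactly. Above it, $O(N)$ steps suffice for every loss. Below it, the worst case takes $e^{\Theta(N)}$ steps. For momentum, the critical variance stays bounded as $\varepsilon,\delta\to0$, and it is 88 times below the known floor at $(\varepsilon,\delta)=(1,10^{-5})$. Normalizing the momentum raises it all the way back to the floor. Adam with equal decay rates lies in between, paying a logarithm of its stability constant. We also give an explicit certificate for momentum that holds for every $N$, with noise independent of $\varepsilon$, $\delta$, $N$ and the dimension.

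## 1 Introduction

A certified unlearning method removes a forget set from a trained model and proves that the result is hard to distinguish from a model that never saw that set. Koloskova et al. (2025) gave such a method with no assumptions on the loss. They clip the model and then fine-tune it on the retained data, using clipped gradients, weight decay and Gaussian noise. They name the restriction to SGD as a limitation. Their analysis also has a noise floor that no number of steps removes. Dolgova and Stich (2026) computed this floor and noted that their lower bound concerns only the proof technique.

These two limitations are related. The existing bound remains true for any optimizer with bounded updates, even one that *keeps training on the forget set* (Theorem 4.1). To go below the floor, one must use the fact that the data is gone, and here the optimizer's state matters. It might seem enough to wait for that state to decay. However, the state steers the model, and the model determines the next gradient written into the state. This loop can refresh a memory long after its source was deleted.

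We determine when noise breaks the loop. Our contributions are:

- **An exact critical noise level** for every moving-average optimizer. It separates unlearning times linear in the memory length from exponential ones, and it is given by a one-dimensional variational formula.
- **Its value for standard optimizers:** in closed form for momentum and normalized momentum, and up to absolute constants for Adam with equal decay rates.
- **An explicit certificate** for optimizers with fading memory. For momentum, its noise threshold is within a factor $\pi/2$ of the best possible one that serves all $\delta$ and $N$. This holds even if the buffer is reset and bias-corrected.

### 1.1 Related Work

**Amplification by post-processing.** Shift arguments originate with Feldman et al. (2018) and were developed by Altschuler and Talwar (2022) and Bok et al. (2024). Theorem 4.1 is a direct application of them. Contraction coefficients (Balle et al., 2019; Asoodeh et al., 2020) and reflection couplings (Eberle and Majka, 2019) give geometric forgetting for chains whose whole state is noised. An optimizer state is not noised, and the states of two runs need never meet.

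**Certified unlearning.** Dolgova and Stich (2026) inject noise one subspace at a time, which leaves the scalar variance unchanged, and they replace the initial clipping radius by a proximity assumption. Stewart (2026) argues that unlearning should account for optimizer state. That work certifies online L-BFGS by calibrating noise to a bound on the state deviation. We make no proximity assumption and add no noise to the state.

**Self-interacting processes.** Our dynamics is a discrete self-interacting diffusion, and the averaging viewpoint comes from Benaïm et al. (2002). For exponentially weighted memory, Du et al. (2023) prove ergodicity at a rate exponentially small in the memory length. They also study a Curie–Weiss example with several equilibria. Durmus et al. (2022) apply the sticky coupling of Eberle and Zimmer (2019) to McKean–Vlasov equations. They find a phase transition in a dominating process, which gives upper bounds only. Theorem 4.4 adapts their feedback argument. To our knowledge, matching worst-case thresholds were not known for any of the optimizers considered here.

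## 2 Problem Statement

An arbitrary training algorithm $\mathcal A$ maps a dataset $\mathcal D$ to a *checkpoint* $(\hat x,\hat s)$, consisting of a model $\hat x\in\mathbb R^d$ and an optimizer state $\hat s$. Given a forget set $\mathcal D_f$, the unlearning algorithm $\mathcal U$ resumes from the checkpoint, releases a model, and discards its state. Write $\mathrm E_\varepsilon(P\|Q)=\sup_A\{P(A)-e^\varepsilon Q(A)\}$.

**Definition 2.1 ($(\varepsilon,\delta)$-unlearning).** Let $\varepsilon\ge0$ and $\delta\in(0,1)$. We say that $\mathcal U$ achieves $(\varepsilon,\delta)$-unlearning if, for all $\mathcal D_f\subset\mathcal D$, its outputs from $\mathcal A(\mathcal D)$ and from $\mathcal A(\mathcal D\setminus\mathcal D_f)$ have $\mathrm E_\varepsilon\le\delta$ in both orders.

This is the certifying algorithm adopted by Koloskova et al. Our lower bounds extend to other certifying algorithms with adjusted parameters, because two laws that are $(\varepsilon,\delta)$-close to a third are $(2\varepsilon,(1+e^\varepsilon)\delta)$-close to each other.

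Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
$$\theta_\varepsilon(r)=\mathrm E_\varepsilon\big(\mathcal N(r,1)\,\|\,\mathcal N(0,1)\big).$$
This function increases continuously and strictly from $0$ to $1$, and $\theta_0(r)=2\Phi(r/2)-1\le r/\sqrt{2\pi}$. We encode the target $(\varepsilon,\delta)$ by the number $\mu$ with $\theta_\varepsilon(\mu)=\delta$. For example, $(1,10^{-5})$ gives $\mu\approx0.268$.

## 3 Algorithm

Let $\Pi_C$ be the projection onto the Euclidean ball of radius $C$. We study
$$x_0=\Pi_{C_0}(\hat x),\qquad x_{t+1}=x_t-\gamma(u_t+\lambda x_t)+\xi_{t+1},\qquad \xi_{t+1}\sim\mathcal N(0,\sigma^2I_d).\tag{1}$$
The update $u_t$ is computed from $\hat s$ and the gradients $g_0,\dots,g_t$. Each $g_t$ is an arbitrary measurable function of $x_t$ and a retained minibatch. Minibatches are independent of the checkpoint and the noise. Throughout,
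$$\rho=1-\gamma\lambda\in(0,1),\qquad \tau=\sqrt{1-\rho^2}.$$

**Moving-average optimizers.** Let $\varphi$ be a bounded measurable map from $\mathbb R^d$ to a Euclidean space, and let $K$ be the closed convex hull of its range. Let $U:K\to\mathbb R^d$ be Lipschitz and nonconstant. The optimizer $(\varphi,U)$ with memory length $N=1/(1-\beta)$ is
$$s_{-1}=\hat s\in K,\qquad s_t=\beta s_{t-1}+(1-\beta)\varphi(g_t),\qquad u_t=U(s_t).\tag{2}$$
With $\bar g=\Pi_{C_1}(g)$ and a stability constant $\zeta\in(0,C_1]$, our examples are:

- *Momentum:* $\varphi(g)=\bar g$ and $U(s)=s$.
- *Normalized momentum:* $\varphi(g)=\bar g$ and $U(s)=C_1s/\max\{\|s\|,\zeta\}$.
- *Adam with $\beta_1=\beta_2$:* $\varphi(g)=(\bar g,\bar g^2)$ and $U(m,w)=m/(\sqrt w+\zeta)$, coordinatewise.

**Unlearning time.** Let $\delta_T$ be the supremum of $\mathrm E_\varepsilon(x_T\|x'_T)$ over all losses and all pairs of checkpoints. The unlearning time is $T^\star=\min\{T\ge1:\delta_T\le\delta\}$.

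## 4 Theoretical Analysis

We state the guarantees and then compare them with prior work. Appendix A contains the proofs.

### 4.1 Unlearning Guarantees

We begin with what holds without using deletion at all.

**Theorem 4.1 (Any optimizer).** *Suppose all updates lie in a set of diameter $D$. They may depend on the entire past and on the forget set. Then*
$$\mathrm E_\varepsilon(x_T\|x_T')\le\theta_\varepsilon(\mu_T),\qquad \mu_T=\frac\tau\sigma\cdot\frac{2C_0\rho^T+(1-\rho^T)D/\lambda}{\sqrt{1-\rho^{2T}}}.$$

For $D=2C_1$, this is the Gaussian-DP form of the Rényi bound $q\mu_T^2/2$ that Koloskova et al. prove for SGD. If $2C_0\ge D/\lambda$, it reaches the target for some $T$ exactly when $\sigma$ exceeds the *floor*
$$\sigma_\infty=\frac\tau\lambda\cdot\frac D\mu.$$
For a moving-average optimizer we take $D=\operatorname{diam}U(K)$. Below the floor, the relevant quantity is the optimizer's *sensitivity profile*
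$$\Lambda(r)=\sup_{G:\mathbb R\to K}\big\|U(\mathbb E\,G(Z+r))-U(\mathbb E\,G(Z))\big\|,\qquad Z\sim\mathcal N(0,1),$$
where $G$ ranges over measurable functions. It measures how differently the optimizer can respond to two gradient distributions that are as hard to distinguish as Gaussians at distance $r$. It is a modulus of continuity in the spirit of Donoho and Liu (1991). The *critical noise* is
$$\sigma_c=\frac\tau\lambda\,\sup_{r\ge\mu}\frac{\Lambda(r)}r\ \le\ \sigma_\infty.\tag{3}$$

**Theorem 4.2 (Critical noise).** *Fix a moving-average optimizer, a target $(\varepsilon,\delta)$, parameters $\gamma,\lambda,\sigma>0$, and $C_0\ge\max_K\|U\|/\lambda$. As $N\to\infty$,*
$$T^\star=\begin{cases}\Theta(1)&\text{if }\sigma>\sigma_\infty,\\ \Theta(N)&\text{if }\sigma_c<\sigma<\sigma_\infty,\\ e^{\Theta(N)}&\text{if }\sigma<\sigma_c.\end{cases}$$
*In each case the certificate holds at every time beyond the upper bound. The exponential lower bound is attained with full gradients by one $C^\infty$ loss and one pair of checkpoints, all independent of $N$.*

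For the upper bound, the state moves slowly, so each model is approximately Gaussian around a center set by its state. If the centers are $r$ standard deviations apart, then $O(N)$ steps later they are at most about $\tau\Lambda(r)/(\lambda\sigma)$ apart. Above $\sigma_c$, iterating brings the distance below $\mu$.

For the lower bound, we must turn a single pair of distributions that the optimizer pushes apart into two *stable* equilibria, with no monotonicity or differentiability of $U$. We construct a loss whose gradient essentially depends on one linear function of the model. Stability then reduces to the sign of one scalar derivative, which a generic translation of the loss makes negative.

**Theorem 4.3 (Standard optimizers).**

1. *For momentum, $\sigma_c=\theta_0(\mu)\,\sigma_\infty$.*
2. *For normalized momentum, $\sigma_c=\min\{1,\,C_1\theta_0(\mu)/\zeta\}\,\sigma_\infty$.*
3. *For Adam with $C_1/\zeta\ge16d$, we have $\sigma_c\asymp\min\{1,\,\mu\sqrt{\log(C_1/\zeta)}\}\,\sigma_\infty$, with absolute constants.*

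As $\mu\to0$, the floor diverges, while the critical noise of momentum increases to the finite limit $\sigma_*(C_1)$, where
$$\sigma_*(C)=\sqrt{\frac2\pi}\,\frac{\tau C}{\lambda}.$$

We next give a non-asymptotic certificate near this limit. An optimizer has *$(C,M)$-fading memory* if any two runs satisfy
$$\|u_t-u'_t\|\le2C\sum_{k=0}^{t+1}w_{t,k}\,\mathbf 1\{g_{t-k}\ne g'_{t-k}\}$$
for fixed probability weights with $\sum_kw_{t,k}e^{k/M}\le e$. The indicator for $k=t+1$ represents the inherited state and is read as $1$.

Every moving-average optimizer qualifies, with $C=\operatorname{Lip}(U)\operatorname{diam}(K)/2$ and $M=2N$. Indeed, its weights are stochastically dominated by a geometric law, and $(1-\beta)/(1-\beta e^{(1-\beta)/2})\le2$. Momentum has $C=C_1$, also with Nesterov's look-ahead or bias correction. So does any fixed averaging scheme for clipped gradients at most $M$ steps old.

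**Theorem 4.4 (Explicit certificate).** *Suppose the optimizer has $(C,M)$-fading memory. Let $\kappa\in(0,1)$ and $c_\rho=\min\{\pi/2,1/\tau\}$. Then (1) achieves $(0,\delta)$-unlearning whenever*
$$\sigma\ge\frac{c_\rho\,\sigma_*(C)}\kappa,\qquad T\ge\frac{2}{1-\kappa}\Big(M+\frac2{\gamma\lambda}\Big)\log\Big(\frac1\delta\max\Big\{1,\frac{2C_0}{(1-\kappa)\sigma}\Big\}\Big).$$

Finally, the slow phase does not need an inherited state. The original model can write itself into an empty buffer.

**Theorem 4.5 (Fresh buffer).** *Consider bias-corrected momentum, $u_t=\sum_{k\le t}\beta^{t-k}\bar g_k/\sum_{k\le t}\beta^k$, with any $C_0>0$ and $\sigma<\sigma_*(C_1)$. There are a smooth loss on $\mathbb R$, two initial models, and $c,\delta_0>0$ such that $\mathrm{TV}(x_T,x'_T)\ge\delta_0$ for all large $N$ and all $1\le T\le e^{cN}$. For $\beta=1$, this holds for every $T\ge1$.*

### 4.2 Theoretical Comparison

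| Optimizer | Variance threshold divided by $\sigma_\infty^2$ | Below the threshold |
|---|---|---|
| SGD, shift analysis (prior work) | $1$ | no conclusion |
| Momentum | $\theta_0(\mu)^2\le\mu^2/(2\pi)$ | $e^{\Theta(N)}$ steps |
| Adam, $\beta_1=\beta_2$ | $\asymp\min\{1,\mu^2\log(C_1/\zeta)\}$ | $e^{\Theta(N)}$ steps |
| Normalized momentum, $\zeta\le C_1\theta_0(\mu)$ | $1$ | $e^{\Theta(N)}$ steps |

*Table 1: Noise required for efficient loss-independent unlearning. Each row is compared with the floor for its own update diameter.*

**Momentum.** At $(1,10^{-5})$ we have $\theta_0(\mu)\approx0.1066$, so the critical variance is about 88 times below the floor. The gain is unbounded as the target tightens.

For a finite example, take the parameters of Figure 2 in Koloskova et al.: $\gamma=0.01$, $\lambda=50$, $C_0=20$, $C_1=10$ and $\sigma=0.25$. Here $\sigma_\infty\approx1.29$, so Theorem 4.1 does not reach $(1,10^{-5})$ for any $T$. In contrast, $\sigma_*(C_1)\approx0.138$. Theorem 4.4 with $\kappa=0.64$ certifies the stronger target $(0,10^{-5})$ for momentum $\beta=0.9$ within 2,400 steps.

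**Normalized momentum.** For this optimizer, the floor computed by Dolgova and Stich is a real obstruction. At $(1,10^{-5})$, once $\zeta\le0.1\,C_1$, any smaller noise requires exponential time. Its updates have the same range as those of momentum, so a bound based only on update size cannot distinguish the two.

**Adam.** A Lipschitz estimate would give a variance polynomial in $1/\zeta$. The true dependence is logarithmic. It comes from rare large gradients that dominate the second moment and whose frequency is sensitive to the model's position.

## 5 Conclusion and Future Work

For a moving-average optimizer, the sensitivity profile determines exactly how much noise is needed to forget efficiently on every loss.

The sharp threshold is asymptotic in $N$, and for Adam the required $N$ depends on $\zeta$ and may be very large. Unequal decay rates, the case $\sigma=\sigma_c$, and the removal of $c_\rho$ from Theorem 4.4 remain open. The lower bounds are worst-case, and we make no claim about accuracy. In particular, momentum with a zeroed buffer and *no* bias correction avoids them. Its first updates have size $O(1/N)$, so weight decay and noise erase the model before gradients act. Like all certificates uniform over initial models, ours are subject to the utility limits discussed by Dolgova and Stich (2026).

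## A Proofs

Since $\mathrm E_\varepsilon$ is jointly convex, in upper bounds we condition on the checkpoints, the shared minibatches, and any internal randomness of the optimizer. Rescale by $y_t=\tau x_t/\sigma$ and $v_t=-\tau u_t/(\lambda\sigma)$. Then (1) becomes
$$y_{t+1}=\rho y_t+(1-\rho)v_t+\tau Z_{t+1},\qquad Z_t\sim\mathcal N(0,I_d).\tag{4}$$
Let $X_0=0$ and $X_{t+1}=\rho X_t+\tau Z_{t+1}$. Then $X_t\sim\mathcal N(0,(1-\rho^{2t})I_d)$, and $y_t-X_t$ is a convex combination of $y_0,v_0,\dots,v_{t-1}$.

For a moving-average optimizer, write
$$\eta=\frac1N,\qquad V=-\frac{\tau U}{\lambda\sigma},\qquad \psi=\frac{\tau\Lambda}{\lambda\sigma},\qquad R=\max\Big\{\frac{\tau C_0}\sigma,\ \max_K\|V\|\Big\}.$$
Both $s_t$ and $v_t=V(s_t)$ move by $O(\eta)$ per step. Implicit constants never depend on $N$ or on time. In upper bounds they also do not depend on the loss or the checkpoints.

We use two standard facts.

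- **Composition** (Dong et al., 2022). Suppose $\tilde Z_k=Z_k+h_k(\tilde Z_{<k})$ with $\|h_k\|\le a_k$ for constants $a_k$. Then $\mathrm E_\varepsilon(\tilde Z\|Z)\le\theta_\varepsilon\big((\sum_ka_k^2)^{1/2}\big)$.
- **Gaussian concentration.** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $a$ with probability at most $e^{-a^2/(2\ell^2)}$.

### A.1 Theorem 4.1: Any Optimizer

The theorem is the following lemma after rescaling.

**Lemma A.1.** *Let $y,y'$ follow (4) from fixed points, with drifts that are functions of their own histories. Suppose $\|v_k-v'_k\|\le\Gamma$ for every $k<L$ and every pair of histories. Then*
$$\mathrm E_\varepsilon(y_L\|y'_L)\le\theta_\varepsilon\Big(\frac S{\sqrt{1-\rho^{2L}}}\Big),\qquad S=\rho^L\|y_0-y'_0\|+(1-\rho^L)\Gamma.$$

*Proof.* Set
$$a_k=\frac{S\tau^2\rho^{L-k}}{1-\rho^{2L}},\qquad z_0=\|y_0-y_0'\|,\qquad z_k=\rho z_{k-1}+(1-\rho)\Gamma-a_k.$$
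Then $z_L=0$. Since $a_k$ is nondecreasing, the increments of $\rho^{-k}z_k$ change sign at most once, from positive to negative. Hence $z_k\ge0$ for all $k\le L$.

Run a copy $\tilde y$ of the second process with noise $\tilde Z_k=Z_k+\Pi_{a_k}(m_k)/\tau$, where
$$m_k=\rho(y_{k-1}-\tilde y_{k-1})+(1-\rho)\big(v_{k-1}(y_{<k})-v'_{k-1}(\tilde y_{<k})\big).$$
By induction, $\|y_k-\tilde y_k\|=(\|m_k\|-a_k)_+\le z_k$, so $\tilde y_L=y_L$. Thus $y_L$ and $y'_L$ are the same function of $\tilde Z$ and $Z$, respectively. The vector $m_k$ is a function of $Z_{<k}$, which can be recovered recursively from $\tilde Z_{<k}$. Composition and data processing finish the proof, because $\sum_ka_k^2/\tau^2=S^2/(1-\rho^{2L})$. ∎

### A.2 Theorem 4.2: Critical Noise

**Preliminaries.** For $r>0$, let $\mathcal S(r)$ be the convex set of pairs $(\mathbb EG(Z),\mathbb EG(Z+r))$ with $G:\mathbb R\to K$ measurable.

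**Lemma A.2.** *Let $Y,Y'$ be Gaussian vectors with covariance $\nu^2I$ and means $m,m'$ satisfying $\|m-m'\|\le r\nu$. Then $(\mathbb Ef(Y),\mathbb Ef(Y'))\in\mathcal S(r)$ for every measurable $K$-valued $f$. In particular, $\Lambda$ is nondecreasing.*

*Proof.* Put $b=(m'-m)/r$ and $W\sim\mathcal N(0,\nu^2I-bb^\top)$. Take $G(z)=\mathbb Ef(m+zb+W)$. ∎

**Lemma A.3.** *Let $\omega$ be a unit vector, $b\in\mathbb R$ and $r>0$. Suppose that each of $\langle\omega,y_T-X_T\rangle\ge b+r$ and $\langle\omega,y'_T-X_T\rangle\le b$ holds with probability at least $1-p$. Then $\mathrm E_\varepsilon(y_T\|y_T')\ge\theta_\varepsilon(r)-(1+e^\varepsilon)p$.*

*Proof.* The divergence between $\mathcal N(b+r,1-\rho^{2T})$ and $\mathcal N(b,1-\rho^{2T})$ is at least $\theta_\varepsilon(r)$ and is attained on a right half-line. Test whether $\langle\omega,\cdot\rangle$ lies in that half-line. ∎

The next lemma describes the standard maximal reflection coupling (see Durmus and Moulines, 2019).

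**Lemma A.4.** *Two Gaussians with covariance $\tau^2I$ and means at distance $m$ have a coupling $(Y,Y')$ such that, for every odd $W$ of at most linear growth,*
$$\mathbb EW(\|Y-Y'\|)=\mathbb EW(m+2\tau Z).$$
*In particular, $\Pr[Y\ne Y']=\theta_0(m/\tau)$ and $\mathbb E\|Y-Y'\|=m$.*

*Proof.* The case $m=0$ is trivial. Otherwise let $p,p'$ be the densities. Set $Y'=Y$ with probability $\min\{1,p'(Y)/p(Y)\}$, and otherwise reflect $Y$ in the hyperplane bisecting the means. Let $l$ be the signed distance to this hyperplane, positive where $p>p'$. By reflection symmetry,
$$\mathbb EW(\|Y-Y'\|)=\int_{l>0}W(2l)(p-p')=\int W(2l)\,p,$$
and $2l(Y)\sim\mathcal N(m,4\tau^2)$. ∎

**Main proof.** The case $\sigma>\sigma_\infty$ follows from Theorem 4.1. Four bounds remain.

#### (i) Linear upper bound for $\sigma>\sigma_c$

Drive both runs by the same noise, with filtration $\mathcal F_t$. Then $\|y_t-y'_t\|\le2R$ and $\Gamma_t:=\|v_t-v'_t\|\le2R$. Let $L=\lceil\log N/(1-\rho)\rceil$, so that $\rho^L\le\eta$.

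*Freezing the state.* Over $L$ steps the drift moves by $O(L\eta)$, whatever the history. Apply Lemma A.1 with $\varepsilon=0$ against a constant drift. Given $\mathcal F_{t-L}$, the law of $y_t$ is then within total variation $O(L\eta)$ of
$$\mathcal N\big(\rho^Ly_{t-L}+(1-\rho^L)v_{t-L},\ (1-\rho^{2L})I\big),$$
and likewise for $y'_t$. The two means are at most $\Gamma_{t-L}+O(\eta)$ standard deviations apart. Moving one mean toward the other gives, for every $r>0$:

> $(\ast)$ Given $\mathcal F_{t-L}$, the laws of $y_t$ and $y_t'$ are within total variation $O(L\eta+(\Gamma_{t-L}-r)_+)$ of two Gaussians with a common isotropic covariance and means at most $r$ standard deviations apart.

*One round of averaging.* Let $P_t=(\varphi(g_t),\varphi(g'_t))$ and $\bar P_t=\mathbb E[P_t\mid\mathcal F_{t-L}]$. Because both runs use the same retained minibatch, they apply the same $K$-valued function to their models. By $(\ast)$ and Lemma A.2,
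$$\operatorname{dist}(\bar P_t,\mathcal S(r))=O\big(L\eta+(\Gamma_{t-L}-r)_+\big).$$
Fix an integer $n\ge N$, and put $w_j=\eta\beta^j/(1-\beta^n)\le2\eta$ for $0\le j<n$. These weights sum to one, and
$$(s_t,s'_t)=\sum_{j<n}w_jP_{t-j}+O(\beta^n).$$
The bounded vectors $P_k-\bar P_k$ are orthogonal in $L^2$ when their indices differ by at least $L$. Hence
$$\mathbb E\Big\|\sum_{j<n}w_j(P_{t-j}-\bar P_{t-j})\Big\|^2=O(L\eta).$$
Define $\mathcal E(r,t_0)=\sup_{t\ge t_0}\mathbb E(\Gamma_t-r)_+$. The distance to $\mathcal S(r)$ is a convex function, so for $t\ge t_0+L+n$,
$$\mathbb E\operatorname{dist}((s_t,s'_t),\mathcal S(r))=O\big(\mathcal E(r,t_0)+\beta^n+\sqrt{L\eta}\big).$$
On $\mathcal S(r)$ we have $\|V(s)-V(s')\|\le\psi(r)$. Since $V$ is Lipschitz,
$$\mathcal E(\psi(r),\,t_0+L+n)=O\big(\mathcal E(r,t_0)+\beta^n+\sqrt{L\eta}\big).\tag{5}$$

*Iteration.* Let $\kappa=\sigma_c/\sigma<1$, so that $\psi(r)\le\kappa r$ for $r\ge\mu$. Set $r_0=2R$ and $r_{j+1}=\kappa\max\{r_j,\mu\}$. Then $r_J=\kappa\mu$ for some $J$ independent of $N$. Starting from $\mathcal E(r_0,0)=0$, apply (5) $J$ times, with $r=\max\{r_j,\mu\}$. This gives
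$$\mathcal E(\kappa\mu,J(L+n))=O(\beta^n+\sqrt{L\eta}).$$
By $(\ast)$ and joint convexity, every $T\ge J(L+n)+L$ satisfies
$$\delta_T\le\theta_\varepsilon(\kappa\mu)+O\big(e^{-n/N}+\sqrt{L/N}\big).$$
Since $\theta_\varepsilon(\kappa\mu)<\delta$, it suffices to take $n=\lceil AN\rceil$ for a large constant $A$, and then $N$ large.

#### (ii) Linear lower bound for $\sigma<\sigma_\infty$

Choose $s^\pm\in K$ attaining the diameter of $U(K)$, so that $\|V(s^+)-V(s^-)\|>\mu$. Start from these states with $y_0^\pm=V(s^\pm)$, which the assumption on $C_0$ permits. For $T\le cN$ and any loss,
$$y_T^\pm-X_T=V(s^\pm)+O(c).$$
For small $c$, Lemma A.3 with $p=0$ gives $\delta_T>\delta$.

#### (iii) Exponential lower bound for $\sigma<\sigma_c$

*Choosing the gradients.* By (3), there are $r\ge\mu$ and $G:\mathbb R\to K$ such that $F(z)=\mathbb EG(z+Z)$ satisfies
$$\|V(F(r))-V(F(0))\|>r.\tag{6}$$
We may assume $G=\varphi\circ f$, where $f:\mathbb R\to\mathbb R^d$ is a step function with finitely many jumps. To see this, first approximate $G$, in $L^1$ of both Gaussians, by a step function whose values are finite convex combinations of values of $\varphi$, and which equals $\varphi(0)$ outside a bounded interval. Then subdivide each bounded step finely, and split each piece in the proportions of its convex combination. The Gaussian densities are uniformly continuous, so $F(0)$ and $F(r)$ change arbitrarily little and (6) persists. Note that $F$ has bounded first and second derivatives.

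*Finding two equilibria.* Let $\omega$ be the unit vector along $V(F(r))-V(F(0))$, and put
$$H(z)=\langle\omega,V(F(z))\rangle-z.$$
Then $H$ is Lipschitz, $H(0)<H(r)$, and $H(\pm\infty)=\mp\infty$. By the area formula, the points where $H'$ vanishes or does not exist have a null image. Choose $b\in(H(0),H(r))$ outside this image. Let $z_-$ and $z_+$ be the smallest and largest solutions of $H=b$. Then
$$z_-<0,\qquad z_+>r,\qquad H'(z_\pm)<0.$$

Let $a>0$ be a small constant, chosen below. Constants in $O(\cdot)$ do not depend on $a$. Let $\tilde f$ be a $C^\infty$ function equal to $f$ at distance more than $a^2$ from the jumps, and define
$$\mathcal L(x)=\big\langle\tilde f(\langle\omega,\tau x/\sigma\rangle-b),\,x\big\rangle.$$
Its gradient is $f(\langle\omega,y\rangle-b)$ whenever that argument is more than $a^2$ from the jumps. For $z_*\in\{z_-,z_+\}$, use the checkpoint $s_{-1}=F(z_*)$ and $y_0=V(s_{-1})$. We show that the run stays near this equilibrium.

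Put $\alpha(s)=\langle\omega,V(s)\rangle-b$ and $c_t=\langle\omega,y_t-X_t\rangle-b$. Then $c_0=\alpha(s_{-1})=z_*$ and $c_{t+1}=\rho c_t+(1-\rho)\alpha(s_t)$. Since $\alpha(s_t)$ moves by $O(\eta)$ per step,
$$|c_t-\alpha(s_{t-1})|=O(\eta).\tag{7}$$

*Good blocks.* Split time into blocks $[jn,(j+1)n)$ with $n=\lceil a^2N\rceil$. Put $h=n\eta$, which lies in $[a^2,2a^2]$ for large $N$. Call a block *good* if the empirical distribution function of $\langle\omega,X_t\rangle$ over it is uniformly within $a^2$ of $\Phi$.

For large $N$, each block is bad with probability at most $e^{-c'N}$, where $c'=c'(a)>0$. Indeed, it suffices to control the block averages of finitely many Lipschitz test functions, depending on $a$. Their expectations are within $O_a(1/n)$ of the standard Gaussian expectations. They are also $O_a(n^{-1/2})$-Lipschitz in the noise, because $Z\mapsto X$ has $\ell_2$ operator norm at most $\tau/(1-\rho)$. Gaussian concentration now applies.

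Write $S_j=s_{jn-1}$ and $\alpha_j=\alpha(S_j)$. Throughout block $j$, we have $s_{t-1}=S_j+O(a^2)$ and, by (7), $c_t=\alpha_j+O(a^2)$. In a good block, therefore, $\varphi(g_t)=G(\alpha_j+\langle\omega,X_t\rangle)$ except at an $O(a^2)$ fraction of times. Since $G$ is a step function, the block average of $\varphi(g_t)$ is $F(\alpha_j)+O(a^2)$. Summing (2) over the block gives
$$S_{j+1}=(1-h)S_j+hF(\alpha_j)+O(ha^2).\tag{8}$$

*A trapping region.* Define
$$p_0=z_*,\qquad p_{j+1}=(1-h)p_j+h\alpha_j,\qquad E_j=S_j-F(p_j).$$
We claim that, for small $a$ and as long as the blocks are good,
$$|p_j-z_*|\le a,\qquad\|E_j\|\le a^{3/2}.$$
This holds for $j=0$. Assume it holds for $j$, and let $\chi=-H'(z_*)>0$. As $a\to0$,
$$\alpha_j-p_j=H(p_j)-b+O(\|E_j\|)=-\chi(p_j-z_*)+o(a).$$
Consequently,
$$|p_{j+1}-z_*|\le(1-\chi h)a+h\,o(a)\le a.$$
Since $F''$ is bounded, $(1-h)F(p_j)+hF(\alpha_j)-F(p_{j+1})=O(h|\alpha_j-p_j|^2)=O(ha^2)$. Together with (8), this gives
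$$\|E_{j+1}\|\le(1-h)a^{3/2}+O(ha^2)\le a^{3/2},$$
which proves the claim.

It follows that $c_T=z_*+O(a)$ with probability at least $1-(T+1)e^{-c'N}$. Fix $a$ so small that this implies $c_T\ge(r+z_+)/2$ for one run and $c_T\le0$ for the other. By Lemma A.3,
$$\delta_T\ge\theta_\varepsilon\Big(\frac{r+z_+}2\Big)-(1+e^\varepsilon)(T+1)e^{-c'N}.$$
The first term exceeds $\delta$. Hence $\delta_T>\delta$ for all $T\le e^{c'N/2}$ when $N$ is large.

#### (iv) Exponential upper bound for every $\sigma>0$

Couple every step by Lemma A.4. Put $r_t=\|y_t-y_t'\|$, $\Delta_t=\|s_t-s'_t\|$ and $\ell=\operatorname{Lip}(V)$. The conditional means of the next iterates are at distance
$$m_t\le\rho r_t+\min\{2R,\ell\Delta_t\}.$$
Choose $c>0$ small and then $A$ large, so that
$$1-\theta_0(\ell\Delta/\tau)\ge e^{-A\Delta}+c\Delta\qquad\text{for }0\le\Delta\le\operatorname{diam}K.$$
Let $q=e^{-AN\operatorname{diam}K}$. For a small constant $\nu>0$, define
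$$\Psi_t=\begin{cases}1-e^{-AN\Delta_t}&\text{if }r_t=0,\\1+\nu qr_t&\text{if }r_t>0.\end{cases}$$
If $r_{t+1}=0$, then $\Delta_{t+1}=\beta\Delta_t$. Conditionally on the past, therefore,
$$\mathbb E\Psi_{t+1}=1-\big(1-\theta_0(m_t/\tau)\big)e^{-A(N-1)\Delta_t}+\nu qm_t.$$
With $\bar r=4R/(1-\rho)$, the expected decrease of $\Psi$ is at least:

- $q(c-\nu\ell)\Delta_t$ if $r_t=0$, in which case $\Psi_t\le AN\Delta_t$;
- $q\big(1-\theta_0((\bar r+2R)/\tau)-2R\nu\big)$ if $0<r_t\le\bar r$;
- $\nu q(1-\rho)r_t/2$ if $r_t>\bar r$.

For small $\nu$, each of these is at least $c''q\Psi_t/N$ with a constant $c''>0$. Thus
$$\Pr[y_T\neq y'_T]\le\mathbb E\Psi_T=O(e^{-c''qT/N}),$$
and $e^{O(N)}$ steps suffice. ∎

### A.3 Theorem 4.3: Standard Optimizers

**Momentum and normalized momentum.** Momentum is the case $\zeta=C_1$. Any $G$ with values in the ball of radius $C_1$ satisfies
$$\|\mathbb EG(Z+r)-\mathbb EG(Z)\|\le2C_1\theta_0(r).$$
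The map $U(s)=\Pi_{C_1}(C_1s/\zeta)$ is $C_1/\zeta$-Lipschitz and bounded by $C_1$. Hence
$$\Lambda(r)\le2C_1\min\{1,C_1\theta_0(r)/\zeta\}.$$
Equality holds for $G(z)=C_1\omega\operatorname{sign}(z-r/2)$ with $\|\omega\|=1$, whose two means are $\pm C_1\theta_0(r)\omega$. This profile is concave and vanishes at zero, so the supremum in (3) is attained at $\mu$.

**Adam, upper bound.** Rescale so that $\zeta=1$ and gradients are clipped at $B=C_1/\zeta$. In one coordinate, $G=(G_1,G_2)$ satisfies $G_1^2\le G_2\le B^2$. On this convex region, $U$ is continuous and has bounded partial derivatives for $w>0$, so it is indeed Lipschitz. Put
$$m(z)=\mathbb EG_1(z+Z),\qquad w(z)=\mathbb EG_2(z+Z),\qquad u=\frac m{\sqrt w+1}.$$
We may assume $w>0$, since otherwise $u$ vanishes identically. Differentiating the Gaussian density and using Cauchy–Schwarz gives $|m|,|m'|\le\sqrt w$. Splitting at $|Z|=l$ gives $|w'|\le lw+2B^2\phi(l)$. With $l=2\sqrt{\log B}$,
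$$|u'|\le1+\frac{|w'|}{2(\sqrt w+1)^2}\le2+\sqrt{\log B}.$$
Since $|u|\le1$, we obtain $\Lambda(r)\le\sqrt d\,\min\{2,\ r(2+\sqrt{\log B})\}$.

**Adam, lower bound.** Let $B_1=B/\sqrt d\ge4\sqrt B$, and define $z_0$ by $1-\Phi(z_0)=B_1^{-2}$. Then $z_0\ge1$ and $z_0\asymp\sqrt{\log B}$. Let every gradient coordinate equal $1$ for $z\le z_0$ and $-B_1$ for $z>z_0$. With $p(z)=1-\Phi(z_0-z)$,
$$m=1-(B_1+1)p,\qquad w=1+(B_1^2-1)p.$$
Thus $m(0)\ge1/2$ and $1\le w(0)\le2$. For $r\le1/z_0$, Mills' inequality gives
$$p(r)-p(0)\ge r\phi(z_0)\ge rz_0\,p(0).$$
So $m(r)\le m(0)$ and $w(r)\ge w(0)+rz_0/2$. It follows that $u(0)-u(r)\ge c\,rz_0$ for an absolute constant $c>0$.

Since $\Lambda$ is nondecreasing, the two bounds give $\Lambda(r)\asymp\sqrt d\min\{1,r\sqrt{\log B}\}$ for all $r$. Finally, $\sqrt d\le D\le2\sqrt d$, and (3) gives the claim. ∎

### A.4 Theorem 4.4: Explicit Certificate

**Preliminaries.** Couple every step by Lemma A.4. Let $r_t=\|y_t-y'_t\|$ and $p_t=\Pr[r_t>0]$, with $p_{-1}=1$. Define $W_0=\operatorname{sign}$ and, for $j\ge1$,
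$$W_j(r)=2\Phi\Big(\frac{\rho^jr}{2\sqrt{1-\rho^{2j}}}\Big)-1,\qquad b_j=\frac{(1-\rho)\rho^{j-1}}{\sqrt{1-\rho^{2j}}}.$$
Gaussian convolution gives $\mathbb EW_{j-1}(m+2\tau Z)=W_j(m/\rho)$. The conditional means are at distance at most $\rho r_t+(1-\rho)\|v_t-v'_t\|$. By Lemma A.4 and the Lipschitz bound for $W_j$,
$$\mathbb EW_{j-1}(r_{t+1})\le\mathbb EW_j(r_t)+\frac{b_j}{\sqrt{2\pi}}\,\mathbb E\|v_t-v'_t\|.$$
Sum this inequality with $j=T-t$. Equal models have equal gradients, so fading memory yields
$$p_T\le\frac{C_0}\sigma\rho^T+\frac{\sigma_*(C)}\sigma\sum_{j=1}^Tb_j\sum_kw_{T-j,k}\,p_{T-j-k}.\tag{9}$$

**Main proof.** Put
$$\vartheta=\frac{1-\kappa}2,\qquad a=\frac{\vartheta}{M+2/(1-\rho)},\qquad B=\max\Big\{1,\frac{C_0}{\sigma\vartheta}\Big\}.$$
We have $\sum_jb_j\le1/\tau$. The sum is also a lower Riemann sum for $\int_0^1(1-x^2)^{-1/2}dx=\pi/2$. So $\sum_jb_j\le c_\rho$.

Let $J$ have law $\Pr[J=j]=(1-\rho)\rho^{j-1}$. Then $\mathbb Ee^{(1-\rho)J/2}\le2$. A decreasing and an increasing function of $J$ are negatively correlated. Combining this with Jensen's inequality,
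$$\sum_jb_je^{aj}=\mathbb E\frac{e^{aJ}}{\sqrt{1-\rho^{2J}}}\le c_\rho\,\mathbb Ee^{aJ}\le c_\rho e^{2a/(1-\rho)}.$$
Jensen's inequality also gives $\sum_kw_{t,k}e^{ak}\le e^{aM}$.

We claim that $p_t\le Be^{-at}$ for all $t\ge-1$. This is clear for $t\le0$. If it holds before time $T$, then (9) and $\rho\le e^{-a}$ give
$$p_T\le Be^{-aT}(\vartheta+\kappa e^\vartheta)\le Be^{-aT},$$
because $\kappa e^\vartheta\le(1-2\vartheta)/(1-\vartheta)\le1-\vartheta$. Since $\mathrm{TV}(x_T,x'_T)\le p_T$, the theorem follows. ∎

### A.5 Theorem 4.5: Fresh Buffer

By assumption, $h=\tau C_1/(\lambda\sigma)>\sqrt{\pi/2}$. We can therefore choose a small $b\in(0,\tau C_0/\sigma]$, and then $\nu\in(0,b/2)$, such that
$$h\,(2\Phi(b-2\nu)-1)\ge b+\nu.$$
Let $f$ be smooth, odd, nondecreasing and equal to $\operatorname{sign}$ outside $[-\nu,\nu]$. Take $\mathcal L'(x)=-C_1f(\tau x/\sigma)$. Then $v_t=h\sum_{k\le t}w_{t,k}f(y_k)$, where the probability weights satisfy
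$$w_{t,k}=\frac{\beta^{t-k}}{\sum_{j\le t}\beta^j}\le\eta+\frac1{t+1}.$$
Start from $y_0=b$ and $y_0'=-b$ with the same noise. Monotonicity gives $y_t\ge y'_t$ for all $t$, so
$$\mathrm{TV}(y_T,y_T')\ge\Pr[y'_T\le0<y_T].$$

Put $S_t^\pm=h\sum_kw_{t,k}f(b\pm X_k)$. If $S_t^\pm\ge b$ for both signs and all $t<T$, induction in (4) gives $y_T\ge b+X_T$ and $y_T'\le-b+X_T$.

Condition on any values of $X_1,\dots,X_{t_0}$ in $[-\nu,\nu]$. For $t\le t_0$ we have $S_t^\pm=h\ge b$. Each later $X_k$ is Gaussian, with mean in $[-\nu,\nu]$ and variance at most one. Since $f(y)\ge\operatorname{sign}(y-\nu)$, it follows that $\mathbb ES_t^\pm\ge b+\nu$. As a function of the remaining noise, $S_t^\pm$ has squared Lipschitz constant $O(\sum_kw_{t,k}^2)=O(\eta+1/t)$. Gaussian concentration gives
$$\Pr[S_t^\pm<b]\le e^{-c'\min\{N,t\}},$$
with $c'>0$ independent of $t_0$. Also, $\Pr[|X_T|<b]\ge p:=2\Phi(b-\nu)-1>0$.

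Fix $t_0$ large. For all large $N$, the failure probabilities over $t_0<t\le e^{c'N/2}$ and both signs sum to at most $p/2$. For $\beta=1$, the same bound holds for the sum over all $t>t_0$. Removing the conditioning gives
$$\mathrm{TV}(x_T,x'_T)\ge\frac p2\,\Pr\Big[\max_{k\le t_0}|X_k|\le\nu\Big]=:\delta_0>0.\qquad∎$$
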